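# Concavity of the closest monotone function: mis-specified multivariate isotonic regression and the mean residual life of the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mis-specified multivariate isotonic regression model, least squares estimates the monotone function $m^*$ closest to the regression function $m$. We ask which shape properties pass from $m$ to $m^*$. Suppose that the $d\ge2$ covariates have finite second moments and a positive continuous density on an open convex set. We prove that $m^*$ is concave for every square-integrable concave $m$ if and only if the $d$ conditional mean residual life functions of the design are convex. The uniform design on the cube and all non-degenerate Gaussian designs preserve both concavity and convexity. Among densities that are continuous and positive on the closed cube, only the uniform one does. For the uniform design we also find all preserved restrictions that confine the Hessian to a closed convex cone. They are built from additivity, concavity, convexity, and super- or submodularity in blocks of two variables.

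## 1. Introduction

Monotonicity is often assumed together with concavity. A production function, for instance, is expected to increase in each input and to show diminishing returns (see [13] and [15]). Monotonicity may be the less reliable of the two assumptions. Crop yield can remain concave in water and fertilizer well beyond the doses at which it starts to fall.

If an isotonic model is fitted in such a situation, the least squares estimator approaches the projection $m^*$ of the regression function $m$ onto the coordinatewise non-decreasing functions. Bagchi and Dhar [2] study this convergence on a regular grid with dependent errors. They illustrate $m^*$ with one example, in which $m$ happens to be concave and additive, and they remark that the limit should change with the distribution of the design. This suggests a question. *Does $m^*$ keep the concavity of $m$, or can a wrong assumption of monotonicity create increasing returns that are not there?* We show that the answer depends on the design, and we determine the dependence exactly.

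### 1.1. Literature Review and Major Contribution

Work on mis-specified monotone models has mostly concerned convergence to the projection. See [12] for the Grenander estimator, [8] for the low-noise risk, [11] for oracle inequalities, and [2] and [14] for multivariate consistency. Less is known about the projection itself. For $d=1$ it is the slope of a greatest convex minorant ([9], [16]), and concavity is easily seen to be preserved under any design density. For $d\ge2$, Schmid [19] proves that continuity is preserved on rectangles. The work closest to our question is that of Chen et al. [5] on compositions of shape-enforcing operators. They show that convexification preserves monotonicity on rectangles, and they note that monotone rearrangement does not preserve convexity. Preservation of convexity is also a classical theme for elliptic equations (see, e.g., [1]). We know of no earlier result on the concavity of the isotonic projection of a non-additive multivariate function, under any design.

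This article gives two characterizations. Theorem 2.2 identifies the designs that preserve concavity, among those with finite second moments and a positive continuous density on an open convex set. Theorem 2.5 fixes the uniform design, which is the limit of the grid in [2], and identifies all preserved closed convex cone restrictions on the Hessian. Proposition 2.6 states the consequence for the estimator on the cube, with dependent errors allowed.

### 1.2. Mathematical Challenges

The first difficulty is that the finite-sample statement is false. Take noiseless data from the concave function $\min\{x_1,(1+x_2)/2-x_1\}$ on the grid $\{0,\frac12,1\}^2$. Pooling adjacent violators in each row gives a monotone array, which is therefore the isotonic fit. Its values along $x_1=1$ are $-\frac16,0,\frac14$, and these are not concave.

Secondly, the usual descriptions of $m^*$ do not respect concavity. The max–min formula takes a maximum over upper sets, and the algorithm of [7] subtracts residuals. We use instead the anchored fixed point approximation of Browder [4] (see also [3]), which needs only univariate projections and convex combinations.

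Thirdly, a univariate projection pools different intervals on different lines, and the pooled values must be compared. We do this in the convex order, using the flow generated by the mean residual life.

### 1.3. Organization of the Article

Section 2 describes the model and states the results. Section 3 contains concluding remarks, and Section 4 contains the proofs. No result of [2] is used in them.

## 2. Model and Main Results

### 2.1. Model and Its Estimator

Let $d\ge2$, and consider observations
$$y_i=m(\mathbf x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
at design points $\mathbf x_i\in\mathbb R^d$ whose limiting distribution is $P$. Write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the norm and inner product of their empirical measure $P_n$. The isotonic least squares estimator $\hat m_n$ minimizes $\|y-f\|_n$ over coordinatewise non-decreasing $f$. We assume throughout:

**(C1)** $P$ has a density $w$ that is continuous and positive on an open convex set $\Omega\subset\mathbb R^d$ and zero elsewhere, and $\int|x|^2\,dP<\infty$.

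### 2.2. Basic Concepts

Let $\mathcal H=L^2(P)$. A function defined almost everywhere is called concave or convex if it has such a version. Let $\mathcal M_k$ be the set of $f\in\mathcal H$ with $\partial_kf\ge0$ as a distribution on $\Omega$. Then $\mathcal M=\bigcap_k\mathcal M_k$ is the closed convex cone of coordinatewise non-decreasing functions. Denote the projections onto $\mathcal M_k$ and $\mathcal M$ by $\Pi_k$ and $\Pi$. The function $m^*=\Pi m$ is the unique element of $\mathcal M$ with
$$\langle m-m^*,m^*\rangle=0,\qquad \langle m-m^*,g\rangle\le0\quad\text{for all }g\in\mathcal M.\tag{2.1}$$
We say that $P$ *preserves* a class $\mathcal F\subset\mathcal H$ if $m\in\mathcal F$ implies $m^*\in\mathcal F$.

**Example.** Let $P$ be uniform on $(0,1)^2$. The example in [2] is $m=\phi(x_1)+\phi(x_2)$ with $\phi(z)=-6z^2+8z-2$. By (2.1),
$$m^*=\phi(\min\{x_1,\tfrac12\})+\phi(\min\{x_2,\tfrac12\}),$$
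which is concave. (The linear function given in [2] violates (2.1) for $g=\mathbf 1\{x_1>1/4\}$.)

For a non-additive example, take $m=-|x_1-x_2|$. Then $m^*=(\min\{x_1,x_2\}-1)/2$, which is again concave. Indeed, consider any axis-parallel segment from the diagonal to the upper boundary. On it, this function is constant and equals the mean of $m$, and $m$ is decreasing. This gives (2.1).

### 2.3. Design Structure: Mean Residual Life

Let $u_1,\dots,u_d$ be the standard basis, and let $X\sim P$.

**Definition 2.1.** The conditional mean residual life and the conditional mean inactivity time of the $k$-th covariate are
$$r_k^+(x)=\mathbb E[X_k-x_k\mid X_k>x_k,\ X_j=x_j\text{ for }j\ne k],\qquad x\in\Omega-[0,\infty)u_k,$$
$$r_k^-(x)=\mathbb E[x_k-X_k\mid X_k<x_k,\ X_j=x_j\text{ for }j\ne k],\qquad x\in\Omega+[0,\infty)u_k.$$

Both are defined almost everywhere on the indicated open convex sets. Their univariate versions are standard in reliability theory (see [10]).

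### 2.4. Preservation of Shape: Characterization

**Theorem 2.2.** *Let $d\ge2$ and assume (C1). The following are equivalent.*

1. *$m^*$ is concave for every concave $m\in\mathcal H$.*
2. *$m^*$ is concave whenever $m$ is the minimum of two affine functions.*
3. *Each of $r_1^+,\dots,r_d^+$ is a jointly convex function of $x$.*

*Likewise, $P$ preserves convexity if and only if $r_1^-,\dots,r_d^-$ are convex.*

**Corollary 2.3.** *Let $d\ge2$.*

(a) *The uniform distributions on $(0,1)^d$ and on the simplex $\{x>0:\sum_kx_k<1\}$ preserve concavity and convexity. So does every non-degenerate Gaussian distribution.*

(b) *If $\Omega=(0,1)^d$ and $w$ extends to a positive continuous function on $[0,1]^d$, then $P$ preserves both properties if and only if $w\equiv1$.*

(c) *The density proportional to $\exp(\vartheta\cdot x)$ on $(0,1)^d$ preserves concavity if and only if all $\vartheta_k\ge0$.*

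(d) *Independent lognormal covariates do not preserve concavity.*

**Remark 2.4.** The failure in (c) can be seen explicitly. Let $d=2$, $w\propto\exp(\vartheta x_1)$ with $\vartheta<0$, and $m=\lambda x_1-(x_1-x_2)_+$ with $0<\lambda<1$. Put $L(z)=\mathbb E(X_1-z)_+$ and $\Phi=L^{-1}(L/\lambda)$. Lemma 4.2(b) gives $\Pi_1m=\lambda\min\{x_1,\Phi(x_2)\}$. This function lies in $\mathcal M$, so it equals $m^*$. With $r=r_1^+$,
$$\Phi''(z)=\frac{r(\Phi(z))}{r(z)^2}\,\{r'(\Phi(z))-r'(z)\}\qquad\text{where }\Phi(z)>0.$$
Here $\Phi(z)<z$, and $r$ is strictly concave on $(0,1)$ by (4.5). Thus, however small the tilt $\vartheta$, the function $m^*$ is strictly convex in $x_2$ on the open set $\{0<\Phi(x_2)<x_1\}$.

We next ask which other shapes survive. For a non-empty closed convex cone $K$ of symmetric $d\times d$ matrices, put
$$\mathcal F_K=\Big\{f\in\mathcal H:\ \int f\,D^2\varphi\,dx\in K\text{ for all }0\le\varphi\in C_c^\infty(\Omega)\Big\}.$$
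For smooth $f$, this says that the Hessian lies in $K$ everywhere. For $G\subset\{1,\dots,d\}$, let $\mathbb S_G$ be the space of symmetric matrices supported on $G\times G$. Let $\mathbb S_G^+$ and $\mathbb S_G^-$ be its positive and negative semidefinite cones.

**Theorem 2.5.** *Let $d\ge2$, and let $P$ be uniform on $(0,1)^d$. Then $P$ preserves $\mathcal F_K$ if and only if $K=\bigoplus_GK_G$ for a partition of $\{1,\dots,d\}$ into blocks $G$, where each $K_G$ is either $\mathbb S_G$ or an intersection of cones from the following list:*

- *$\mathbb S_G^+$ and $\mathbb S_G^-$;*
- *only if $G=\{j,k\}$ has two elements, $\{A\in\mathbb S_G:A_{jk}\ge0\}$ and $\{A\in\mathbb S_G:A_{jk}\le0\}$.*

In particular, the uniform design preserves supermodularity for $d=2$ and for no larger $d$. It does not preserve concavity in each variable separately, superharmonicity, or the form $f(x_1,x_2)+g(x_2,x_3)$.

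To return to the estimator, let $\check m_n$ be the least squares estimator over functions that are both non-decreasing and concave ([13], [20]). The cost of adding concavity to the model is
$$\Delta_n=\|y-\check m_n\|_n^2-\|y-\hat m_n\|_n^2.$$
We need two more assumptions.

**(C2)** $\Omega=(0,1)^d$, $m$ is continuous on $[0,1]^d$, the design points are non-random points of $[0,1]^d$, and $P_n\to P$ weakly.

**(C3)** The errors have a common distribution, independent of $n$, with mean zero and finite variance. For every rectangle $Q$, $n^{-1}\sum_i\epsilon_i\mathbf 1\{\mathbf x_i\in Q\}\to0$ in probability.

On the grid of [2], with all side lengths tending to infinity, (C3) holds for every strictly stationary, centred, square-integrable field that is $\beta$-mixing in the sense used there. Indeed, the covariances then tend to zero along the diagonal, so the spectral measure has no atom at the origin.

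**Proposition 2.6.** *Assume (C1)–(C3). If $m^*$ is concave, then $\Delta_n\to0$ and $\|\check m_n-\hat m_n\|_n\to0$ in probability. Otherwise $\mathbb P(\Delta_n>\eta)\to1$ for some $\eta>0$. Consequently, $\Delta_n\to0$ in probability for every continuous concave $m$ if and only if $r_1^+,\dots,r_d^+$ are convex.*

## 3. Concluding Remarks

In the setting of Proposition 2.6, a persistent gap between the two fits is evidence against concavity when the design satisfies Theorem 2.2, whether or not monotonicity holds. Under any other design, the monotonicity assumption alone can produce such a gap.

The method also applies to other gradient constraints. Proposition 4.1(a) below uses only that $\mathcal M$ is a non-empty finite intersection of closed convex sets. After a linear change of coordinates, each set $\{f:v\cdot\nabla f\ge\beta\}$ with $v\ne0$ is a translate of $\mathcal M_1$ by a linear function. Hence, under a non-degenerate Gaussian design, projection onto any non-empty finite intersection of such sets preserves concavity and convexity.

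We have not treated losses other than squared error, or the analogue of Theorem 2.5 for non-uniform designs.

## 4. Technical Details and Proofs

### 4.1. Reduction to Univariate Projections

**Proposition 4.1.**

(a) *If a closed convex set $\mathcal F\subset\mathcal H$ is invariant under every $\Pi_k$, then it is invariant under $\Pi$.*

(b) *Let $\ell(x)=\sum_{j\ne k}x_j$. For every $m\in\mathcal H$, $\Pi(m+N\ell)-N\ell\to\Pi_km$ in $\mathcal H$ as $N\to\infty$.*

*Proof.* (a) We follow the idea of [4]. Let $m\in\mathcal F$ and $\eta>0$. The map $f\mapsto(\eta m+\sum_k\Pi_kf)/(\eta+d)$ is a strict contraction of $\mathcal F$. Its fixed point $f_\eta$ is a critical point, and hence a minimizer over $\mathcal H$, of the convex functional
$$\eta\|f-m\|^2+\sum_k\|f-\Pi_kf\|^2.$$
Comparison with $f=m^*$ gives $\|f_\eta-m\|\le\|m^*-m\|$, and also $\|f_\eta-\Pi_kf_\eta\|\to0$ as $\eta\to0$. A weak limit point of $f_\eta$ therefore lies in $\mathcal F\cap\mathcal M$ and is at least as close to $m$ as $m^*$ is. So it equals $m^*$.

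(b) The function $p_N=\Pi(m+N\ell)-N\ell$ is the projection of $m$ onto $\mathcal M-N\ell$. These sets increase with $N$ and lie in $\mathcal M_k$. Their union contains every Lipschitz function in $\mathcal M_k$.

Such functions are dense in $\mathcal M_k$. To see this, truncate $f\in\mathcal M_k$, extend it to a bounded function on $\mathbb R^d$ that is non-decreasing in $x_k$, and mollify. Therefore
$$\|p_N-\Pi_km\|^2\le\|m-p_N\|^2-\|m-\Pi_km\|^2\to0.\qquad\square$$

Let $\mu$ have a positive continuous density $p$ on an open interval $I$ and a finite second moment. Let $\pi_\mu$ be the projection onto the non-decreasing functions in $L^2(\mu)$. By (2.1), a non-decreasing $h\in L^2(\mu)$ equals $\pi_\mu g$ provided that
$$\int(g-h)\,d\mu=\int(g-h)h\,d\mu=0,\qquad\int_{(a,\infty)}(g-h)\,d\mu\le0\quad\text{for all }a.\tag{4.1}$$

For $z<\sup I$, put
$$S(z)=\mu(z,\infty),\qquad L(z)=\int(y-z)_+\,\mu(dy),\qquad r(z)=L(z)/S(z).$$
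The function $L$ is a convex decreasing bijection from $(-\infty,\sup I)$ onto $(0,\infty)$, and $L'=-S$. For $s\ge0$ and $\xi<\sup I$, define $\Phi^s(\xi)$ by $L(\Phi^s(\xi))=e^sL(\xi)$. Then
$$\Phi^0(\xi)=\xi,\qquad\partial_s\Phi^s(\xi)=-r(\Phi^s(\xi)).\tag{4.2}$$

**Lemma 4.2.**

(a) *Let $g\in L^2(\mu)$ be concave. For $a,z\in I$, put*
$$F(a)=\frac1{S(a)}\int_{(a,\infty)}g\,d\mu,\qquad c=\sup_{a\in I}F(a),\qquad g^\uparrow(z)=\sup_{y\in I,\ y\le z}g(y).$$
*Then $\pi_\mu g=\min\{g^\uparrow,c\}$. If $F'$ is positive to the left of some $a_*\in I$ and negative to its right, then $\pi_\mu g(z)=g(\min\{z,a_*\})$ and $g(a_*)=c$.*

(b) *If $g(z)=\lambda z-(z-\xi)_+$ with $\lambda=e^{-s}\in(0,1)$ and $\xi<\sup I$, then $\pi_\mu g(z)=\lambda\min\{z,\Phi^s(\xi)\}$.*

*Proof.* (a) Note that $F'=(p/S)(F-g)$. If $g$ is non-decreasing, then $g^\uparrow=g\le F\le c$ and there is nothing to prove.

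Otherwise $g$ is strictly decreasing near $\sup I$, so $g>F$ there. Let $a_*=\sup\{a\in I:g(a)\le F(a)\}$. If this set is empty, put $a_*=\inf I$ and $F(a_*)=\int g\,d\mu$. To the right of $a_*$ we have $g>F$. Hence $F$ decreases there, and $g^\uparrow\ge F(a_*)$ there.

If $a_*\in I$, then $g(a_*)=F(a_*)$, so $g\ge g(a_*)$ at some point to the right of $a_*$. By concavity, $g$ is non-decreasing to the left of $a_*$. Thus both $g$ and $F$ are at most $F(a_*)$ on that side.

In either case $c=F(a_*)$, and $h=\min\{g^\uparrow,c\}$ equals $g$ to the left of $a_*$ and $c$ to the right. This $h$ satisfies (4.1).

(b) Let $a=\Phi^s(\xi)<\xi$ and $h(z)=\lambda\min\{z,a\}$. The residual $g-h=\lambda(z-a)_+-(z-\xi)_+$ has mean $\lambda L(a)-L(\xi)=0$. It is supported where $h$ is constant, and it is first non-negative and then negative. So (4.1) holds. $\square$

When $k$ is fixed, we write $x=(t,z)$, where $z=x_k$ and $t$ collects the other coordinates. For almost every $t$, the conditional law $\mu_t$ of $X_k$ is of the above kind on $I_t=\{z:(t,z)\in\Omega\}$. We attach the subscript $t$ to $S$, $L$ and $\Phi$. For almost every $t$,
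$$(\Pi_kf)(t,\cdot)=\pi_{\mu_t}f(t,\cdot).$$
Indeed, the right side is jointly measurable by the univariate max–min formula, and it minimizes the distance on each line.

### 4.2. Proof of Theorem 2.2

#### 4.2.1. Outline

Clearly (1) implies (2). The concave functions form a closed convex subset of $\mathcal H$ by Lemma 4.4. We first show that $\Pi_k$ preserves concavity when $r_k^+$ is convex. By Proposition 4.1(a), this proves that (3) implies (1). We then show that (2) implies (3). The assertion on convexity follows by replacing $X$ with $-X$ and $f$ with $-f(-\,\cdot)$.

#### 4.2.2. Proof that (3) implies (1)

Fix $k$, let $r$ be the convex version of $r_k^+$, and let $f\in\mathcal H$ be concave. Discard a null set of $t$ so that, for the remaining $t$, the law $\mu_t$ has a finite second moment, $f(t,\cdot)\in L^2(\mu_t)$, and $r(t,\cdot)=L_t/S_t$. Take three remaining points $t_0$, $t_1$ and $t=(t_0+t_1)/2$. A bar denotes the average of two quantities indexed by $i=0,1$.

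**Step 1: the flow is concave.** Let $\xi_i<\sup I_{t_i}$ and $z_i(s)=\Phi^s_{t_i}(\xi_i)$. By (4.2) and the convexity of $r$,
$$\frac d{ds}\log L_t(\bar z(s))=\frac{\frac12\sum_ir(t_i,z_i(s))}{r(t,\bar z(s))}\ge1.$$
Hence $L_t(\bar z(s))\ge e^sL_t(\bar\xi)$. Since $L_t$ decreases,
$$\Phi_t^s(\bar\xi)\ge\tfrac12\sum_i\Phi^s_{t_i}(\xi_i).\tag{4.3}$$

**Step 2: comparison of tails.** Fix $a_i\in I_{t_i}$. Let $q_i$ be the quantile function of $\mu_{t_i}$ conditioned on $(a_i,\infty)$. Put $Y_i=q_i(U)$, with one uniform variable $U$ for both indices. Then
$$\theta_i:=\mathbb EY_i=a_i+r(t_i,a_i).$$
Since $\Omega$ is convex, $\bar a$, $\bar\theta$ and $\bar Y$ lie in $I_t$.

The continuous function $a\mapsto a+r(t,a)$ is at most $\bar\theta$ at $a=\bar a$, by convexity of $r$, and it exceeds $\bar\theta$ at $a=\bar\theta$. Choose $a\in[\bar a,\bar\theta)$ at which it equals $\bar\theta$. Let $Y$ have the law $\mu_t$ conditioned on $(a,\infty)$. Then $\mathbb EY=\mathbb E\bar Y$, and we claim that
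$$\mathbb E(Y-\xi)_+\le\mathbb E(\bar Y-\xi)_+\qquad\text{for all }\xi\in\mathbb R.\tag{4.4}$$

For $\xi\le a$, the left side is $\bar\theta-\xi$, and (4.4) follows from Jensen's inequality.

Let $a<\xi<\bar q(1-)$. The function $\bar q$ is continuous and $\bar q(0+)=\bar a\le a$. So $\xi=\bar q(u)$ for some $u\in(0,1)$, and we put $\xi_i=q_i(u)$. Choose $s>0$ with $\Phi_t^s(\xi)=a$, and set $\lambda=e^{-s}$ and $a_i'=\Phi_{t_i}^s(\xi_i)$. By (4.3),
$$\mathbb E(Y-\xi)_+=\frac{L_t(\xi)}{S_t(a)}=\lambda(\bar\theta-a)\le\tfrac12\sum_i\lambda(\theta_i-a_i').$$
The convex function $L_{t_i}$ lies above its tangent at $a_i$, which means that $L_{t_i}(a_i')\ge S_{t_i}(a_i)(\theta_i-a_i')$. Consequently
$$\lambda(\theta_i-a_i')\le\frac{L_{t_i}(\xi_i)}{S_{t_i}(a_i)}=\mathbb E(Y_i-\xi_i)_+.$$
Both variables $Y_i-\xi_i$ have the sign of $U-u$. Therefore $\frac12\sum_i(Y_i-\xi_i)_+=(\bar Y-\xi)_+$, and (4.4) follows for this $\xi$.

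Finally, if $\bar q(1-)$ is finite, continuity shows that both sides of (4.4) vanish at that point, and hence beyond it.

**Step 3: conclusion.** A concave function on $I_t$ is an affine function minus a positive mixture of functions $(y-\xi)_+$ and $(\xi-y)_+$. Thus (4.4) and the equality of the means give
$$\mathbb Ef(t,Y)\ge\mathbb Ef(t,\bar Y)\ge\tfrac12\sum_i\mathbb Ef(t_i,Y_i).$$
Let $c(t)\in(-\infty,\infty]$ be the constant in Lemma 4.2(a) for $f(t,\cdot)$. The left side above is at most $c(t)$. Taking suprema over $a_0$ and $a_1$ gives $c(t)\ge\frac12\{c(t_0)+c(t_1)\}$.

The function $f^\uparrow(t,z)=\sup\{f(t,y):y\in I_t,\ y\le z\}$ is also midpoint concave, because $f$ is concave and $\Omega$ is convex. Hence $\Pi_kf=\min\{f^\uparrow,c\}$ satisfies the midpoint inequality whenever the three $t$-coordinates avoid the discarded null set. By (C1), $\mathcal H\subset L^1_{\rm loc}(\Omega)$. Lemma 4.4(b) now shows that $\Pi_kf$ is concave. $\square$

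#### 4.2.3. Proof that (2) implies (3)

Fix $k$, and let $D=\Omega-[0,\infty)u_k$. Take an affine function $\xi(t)$, and let $V=\{t:(t,\xi(t))\in D\}$. This set is open and convex. For $\lambda=e^{-s}\in(0,1)$, put
$$f(t,z)=\lambda z-(z-\xi(t))_+.$$
Adding a linear function to $f$ gives another minimum of two affine functions. By (2) and Proposition 4.1(b), $\Pi_kf$ therefore has a concave version $g$.

The function $t\mapsto\sup_{z\in I_t}g(t,z)$ is concave. By Lemma 4.2(b), it equals $\lambda\Phi_t^s(\xi(t))$ for almost every $t\in V$; in particular it is finite on $V$. By (4.2),
$$r_k^+(t,\xi(t))=\lim_{N\to\infty}N\big\{\xi(t)-\Phi_t^{1/N}(\xi(t))\big\}.$$
Lemma 4.4(a) shows that $t\mapsto r_k^+(t,\xi(t))$ has a convex version on $V$.

Apply this first to constant $\xi$. Since $z+r_k^+(t,z)$ is non-decreasing in $z$, it follows that $r_k^+$ is locally essentially bounded on $D$.

Now let $h\in\mathbb R^d$ not be a multiple of $u_k$. There is a family of parallel hyperplanes $z=\beta\cdot t+\xi_0$, $\xi_0\in\mathbb R$, containing the direction $h$. By Fubini's theorem,
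$$r_k^+(x+h)+r_k^+(x-h)\ge2r_k^+(x)$$
for almost every $x$ with $x\pm h\in D$. Such vectors $h$ are dense because $d\ge2$. Lemma 4.4(b), applied to $-r_k^+$, completes the proof. $\square$

### 4.3. Proof of Corollary 2.3

(a) For the cube and the simplex, $I_t=(0,\gamma(t))$ with $\gamma$ affine. Then
$$r_k^+=\tfrac12\{z_++\gamma(t)\}-z,\qquad r_k^-=z-\tfrac12\min\{z,\gamma(t)\},$$
and both are convex.

For a Gaussian design, $\mu_t$ has an affine mean $\nu(t)$ and a constant variance $\sigma^2$. So $r_k^\pm=\sigma R(\pm(z-\nu(t))/\sigma)$, where $R(y)+y$ is the standard normal hazard rate. Sampford [18] proved that this hazard rate is convex on $\mathbb R$.

(b) Here $r_k^\pm$ are continuous. Suppose that they are convex. Fix $t$ and write $r=r_k^+(t,\cdot)$. Positivity and continuity of $w$ give $r(z)/(1-z)\to1/2$ as $z\uparrow1$. By convexity, this ratio is non-increasing. Hence the mean $r(0)$ of $\mu_t$ is at least $1/2$.

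The same argument for $r_k^-$ shows that the mean is at most $1/2$. Thus $r(z)=(1-z)/2$ on $[0,1)$. From $(\log L_t)'=-1/r$ we get $L_t(z)\propto(1-z)^2$, so $\mu_t$ is uniform. This holds on every axis-parallel line, and so $w$ is constant. The converse is part of (a).

(c) The case $\vartheta_k=0$ is as in (a). For $\vartheta_k\ne0$ and $0\le z<1$,
$$r_k^+=\frac{1-z}2+\frac{y\coth y-1}{\vartheta_k},\qquad y=\frac{\vartheta_k(1-z)}2.\tag{4.5}$$
The function $y\coth y$ is strictly convex, so (4.5) is convex for $\vartheta_k>0$ and strictly concave for $\vartheta_k<0$. The slope of $r_k^+$ is $-1$ for $z<0$ and at least $-1$ for $z>0$. So convexity extends across $z=0$.

(d) The lognormal mean residual life is of order $z/\log z$ as $z\to\infty$. A convex function that tends to infinity grows at least linearly. $\square$

### 4.4. Proof of Theorem 2.5

#### 4.4.1. Sufficiency

If $K=\bigoplus_GK_G$, the mixed derivatives of $f\in\mathcal F_K$ across blocks vanish. So $f=\sum_Gf_G(x_G)$ with $f_G\in\mathcal F_{K_G}$. The operator $\Pi_k$ changes only the summand whose block contains $k$.

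It preserves concavity and convexity of that summand. This follows from Section 4.2.2, the computation in Section 4.3(a), and reflection; for a block of size one, use Lemma 4.2(a).

A function of two variables is supermodular exactly when $f(t+h,\cdot)-f(t,\cdot)$ is non-decreasing for all $h>0$ and almost all $t$. By Lemma 4.5, $\Pi_k$ preserves this property. Submodularity is the same statement with $h<0$. Proposition 4.1(a) completes the argument.

#### 4.4.2. A local computation

From now on, suppose that $P$ preserves $\mathcal F_K$. This class is closed and stable under adding linear functions. By Proposition 4.1(b), it is invariant under each $\Pi_k$. The reflection $f\mapsto-f(\mathbf 1-\cdot)$ shows that $\mathcal F_{-K}$ is invariant too.

We use two facts about $g\in\mathcal F_K$. Both follow by subtracting the affine part, rescaling around the interior point $x$, and passing to the limit in the definition of $\mathcal F_K$.

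**(F1)** If $g(x+h)=\text{affine}+\frac12h^\top Hh+o(|h|^2)$, then $H\in K$.

**(F2)** If $g(x+h)=\text{affine}+\beta(v\cdot h)_++o(|h|)$, then $\beta v^{\otimes2}\in K$, where $v^{\otimes2}=vv^\top$.

Given a symmetric matrix $A$ and an index $k$, put $\alpha=A_{kk}$. Let $b$ be the $k$-th column of $A$ with its $k$-th entry set to zero. Let $B$ be $A$ with its $k$-th row and column set to zero.

**Lemma 4.3.** *Let $\alpha<0$, and let $t_0$ be an interior point. Suppose that some $f\in\mathcal F_K$ is smooth on $\{|t-t_0|<\delta\}\times[0,1]$ and satisfies $D^2f(t_0,z)=\psi(z)A$ with $\psi>0$. Put $\kappa_j=\int_0^1y^j\psi(1-y/2)\,dy$. Then*
$$B-\frac{\kappa_1^2}{\kappa_0\kappa_2}\,\frac{b^{\otimes2}}\alpha\in K,\qquad-\Big(u_k+\frac{\kappa_1}{\kappa_2}\frac b\alpha\Big)^{\otimes2}\in K.$$

*Proof.* The mean of $f(t,\cdot)$ over $(a,1)$ is
$$F(t,a)=\int_0^1f(t,1-(1-a)y)\,dy.$$
Add a multiple of $z$ to $f$ so that $F_a(t_0,\frac12)=0$. At $(t_0,\frac12)$,
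$$F_{tt}=\kappa_0B,\qquad F_{ta}=\kappa_1b,\qquad F_{aa}=\kappa_2\alpha.$$
For $t$ near $t_0$, both $f(t,\cdot)$ and $F(t,\cdot)$ are strictly concave. By the implicit function theorem, the maximizer $a(t)$ of $F(t,\cdot)$ is smooth, and $\nabla a(t_0)=-\kappa_1b/(\kappa_2\alpha)$. Lemma 4.2(a) gives
$$\Pi_kf(t,z)=f\big(t,z-(z-a(t))_+\big).$$

For $z>a(t)$, this equals $F(t,a(t))$, whose Hessian at $t_0$ is $\kappa_0B-\kappa_1^2b^{\otimes2}/(\kappa_2\alpha)$. So (F1) gives the first assertion.

Since $f_z(t_0,\cdot)$ is strictly decreasing and $F_a(t_0,\frac12)=0$, we have $f_z(t_0,\frac12)>0$. So (F2) at $(t_0,\frac12)$ gives the second. $\square$

#### 4.4.3. Necessity

**Step 1: three closure rules.** For every $A\in K$ and every $k$:

- **(R1)** $B\in K$.
- **(R2)** If $\alpha=0$, then $\pm b^{\otimes2}\in K$.
- **(R3)** If $\alpha\ne0$, then $B-\frac3{4\alpha}b^{\otimes2}\in K$ and $\alpha\big(u_k+\frac3{2\alpha}b\big)^{\otimes2}\in K$.

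To prove these, take $f=\frac12x^\top Ax+\beta z$. For very negative $\beta$, the function $f$ decreases in $z$. Then $\Pi_kf$ is its average over $z$, which has Hessian $B$. This is (R1).

If $\alpha=0$ and $b\ne0$, choose $\beta$ so that $\ell(t)=b\cdot t+\beta$ vanishes at an interior point. Then
$$\Pi_kf=\tfrac12t^\top Bt+\tfrac12\ell(t)+(z-\tfrac12)\ell(t)_+.$$
Applying (F2) on either side of $z=\frac12$ gives (R2).

For $\alpha<0$, (R3) is Lemma 4.3 with $\psi\equiv1$. For $\alpha>0$, apply that case to $-K$.

**Step 2: the blocks.** For $j\ne k$, define
$$\Sigma_k=\{\tau\in\{\pm1\}:\tau u_k^{\otimes2}\in K\},\qquad\Sigma_{jk}=\{\operatorname{sign}A_{jk}:A\in K,\ A_{jk}\ne0\}.$$
Join $j$ and $k$ if $\Sigma_{jk}\neq\emptyset$, and let the blocks $G$ be the connected components. By (R1), $K$ contains all principal submatrices of its elements, padded with zeros. Hence $K=\bigoplus_GK_G$ with $K_G=K\cap\mathbb S_G$. For a singleton $G$, every cone $K_G$ has the required form. So let $|G|\ge2$.

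Let $\sigma\in\Sigma_{jk}$, and take $A\in K\cap\mathbb S_{\{j,k\}}$ with $\operatorname{sign}A_{jk}=\sigma$. If $A_{kk}\ne0$, then $\Sigma_k\ne\emptyset$ by (R1). Otherwise $\Sigma_j\ne\emptyset$ by (R2).

Suppose that $\tau\in\Sigma_k$. Add a large multiple of $\tau u_k^{\otimes2}$ to $A$ and apply (R3). This gives $\tau(u_k+\rho u_j)^{\otimes2}\in K$ for some $\rho$ of sign $\tau\sigma$. Then $\tau\in\Sigma_j$ by (R1). So the sets $\Sigma_k$, $k\in G$, all equal one non-empty set $\Sigma$.

Applying (R3) to $\tau(u_k+\rho u_j)^{\otimes2}+\theta\tau u_k^{\otimes2}$, with $\theta\ge0$, replaces $\rho$ by $3\rho/(2+2\theta)$. By iteration,
$$\tau(u_k+\rho u_j)^{\otimes2}\in K\qquad\text{whenever }\tau\in\Sigma,\ \sigma\in\Sigma_{jk},\ \tau\sigma\rho\ge0.\tag{4.6}$$

**Step 3: blocks of size at least three.** Let distinct indices $i$ and $j$ both be joined to $k$. Apply (R3) to
$$\tau(u_k+\rho u_i)^{\otimes2}+\tau(u_k+\rho'u_j)^{\otimes2},$$
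with non-zero $\rho,\rho'$ allowed by (4.6). The two resulting matrices have $(i,j)$ entries of opposite signs. Hence, if $|G|\ge3$, any two of its indices are joined, and every $\Sigma_{ij}$ equals $\{\pm1\}$.

We may then apply (R3) to $\tau\sum_{j\in G\setminus\{k\}}(u_k+\rho_ju_j)^{\otimes2}$ with arbitrary $\rho_j$. This gives $\tau v^{\otimes2}\in K$ for every $v$ supported on $G$ with $v_k=1$. Since $K$ is a closed convex cone, $\tau\mathbb S_G^+\subset K_G$.

Put $W=\{A\in\mathbb S_G:\sigma A_{jk}\ge0\}$ if $G=\{j,k\}$ and $\Sigma_{jk}=\{\sigma\}$. Put $W=\mathbb S_G$ in all other cases. The preceding paragraph, or (4.6) when $|G|=2$, shows that
$$W\cap\tau\mathbb S_G^+\subset K_G\subset W\qquad(\tau\in\Sigma).\tag{4.7}$$
If $\Sigma=\{\pm1\}$, adding and subtracting a large multiple of the identity of $\mathbb S_G$ gives $K_G=W$. Otherwise we may assume by reflection that $\Sigma=\{-1\}$. It remains to prove that $K_G\subset\mathbb S_G^-$.

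**Step 4: Schur complements.** Assume that $\Sigma=\{-1\}$. We claim that
$$A\in K_G,\ \alpha<0\quad\Longrightarrow\quad Z:=B-b^{\otimes2}/\alpha\in K_G.\tag{4.8}$$
We use functions of the variables in $G$ only, and translate $t$ so that $t=0$ is an interior point. By (4.7), $K_G$ has non-empty interior in $\mathbb S_G$. By closedness and scaling, we may assume that $A$ is an interior point and that $\alpha=-1$.

Let $\psi>0$ be smooth on $\mathbb R$, let $\varphi''=-\psi$, and put
$$f_0(t,z)=\varphi(z-b\cdot t)+\tfrac12\psi(z)\,t^\top Zt.$$
Then $D^2f_0(0,z)=\psi(z)A$. So there is $\delta>0$ such that $D^2f_0\in K_G$ for $|t|\le4\delta$ and $0\le z\le1$. To correct $f_0$ elsewhere, define
$$\chi(t,z)=\begin{cases}(|t|^2/\delta^2+z^2-2)_+^3,&|G|\ge3,\\[2pt](|t|/\delta-2)_+^3+(|z+\rho t/\delta|-2)_+^3,&|G|=2,\end{cases}$$
where $\rho\in\{\pm1\}$ has a sign allowed by (4.6).

On the closed cube, $\chi$ is $C^2$ and vanishes for $|t|\le\delta$. By (4.6) and (4.7), $-D^2\chi$ lies in $K_G$ everywhere, and in its interior for $|t|\ge4\delta$. By compactness, $f=f_0-M\chi$ belongs to $\mathcal F_K$ for large $M$.

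Lemma 4.3 applies to $f$. Now let $\psi$ concentrate at $z=3/4$. Then $\kappa_1^2/(\kappa_0\kappa_2)\to1$, and (4.8) follows.

**Step 5: conclusion.** We show that every $A\in K_G$ is negative semidefinite, by induction on its number of non-zero rows. Let row $k$ be non-zero. Since $1\notin\Sigma$, (R1) excludes $\alpha>0$, and (R2) together with (R1) excludes $\alpha=0$. So $\alpha<0$.

By (4.8), the Schur complement $Z$ lies in $K_G$, and it has fewer non-zero rows than $A$. Hence $Z$ is negative semidefinite, and so is $A$. By (4.7), $K_G=W\cap\mathbb S_G^-$. $\square$

### 4.5. Proof of Proposition 2.6

Truncation shows that $|m^*|\le\|m\|_\infty$. Take a bounded monotone version of $m^*$, and take the concave one if it exists. Redefine it on $[0,1]^d$ as $\limsup_{\rho\uparrow1}m^*(x^0+\rho(x-x^0))$, where $x^0$ is the centre of the cube. The new version is bounded, monotone and almost everywhere continuous. It is concave if the old one was.

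**Step 1: a uniform law of large numbers.** This step and the next are a standard consistency argument (compare [14]). Let $\mathcal B_M$ be the class of monotone functions bounded by $M\ge\|m\|_\infty$. Divide the cube into $J^d$ equal cells $Q$. For $g\in\mathcal B_M$, let $g_J$ take on each cell the value of $g$ at the lower corner.

The cells form at most $dJ^{d-1}$ diagonal chains, and the oscillations of $g$ along each chain add up to at most $2M$. Hence
$$\|g-g_J\|_n^2\le4M^2\sum_{\text{chains}}\ \max_{Q\text{ in the chain}}P_n(Q),$$
and the same bound holds for $P$. As $n\to\infty$, the sum tends to the $P$-measure of a set of volume at most $d/J$. This is small for large $J$.

By (C2) and (C3), $\langle y-m^*,\mathbf 1_Q\rangle_n\to\langle m-m^*,\mathbf 1_Q\rangle$ in probability for each cell, and $\|y-m^*\|_n=O_{\mathbb P}(1)$. So $\langle y-m^*,g\rangle_n\to\langle m-m^*,g\rangle$ in probability, uniformly over $\mathcal B_M$. By (2.1),
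$$\sup_{g\in\mathcal B_M}\langle y-m^*,g-m^*\rangle_n\to0\quad\text{in probability}.\tag{4.9}$$

**Step 2: consistency.** Put $R_n=\|y-m^*\|_n^2-\|y-\hat m_n\|_n^2$. Since $\hat m_n$ is a projection,
$$\|\hat m_n-m^*\|_n^2\le R_n\le2\langle y-m^*,\hat m_n-m^*\rangle_n.$$
On each of its level sets, $\hat m_n$ is the average of the $y_i$ (see [16]). By Jensen's inequality, truncating $\hat m_n$ at $\pm M$ changes it by at most $\|(|y|-M)_+\|_n$ in norm. The expected square of this quantity tends to zero as $M\to\infty$, uniformly in $n$. Together with (4.9), this gives $R_n\to0$ in probability.

**Step 3: the two cases.** We always have $\|\check m_n-\hat m_n\|_n^2\le\Delta_n$. If $m^*$ is concave, then $\Delta_n\le R_n$, which proves the first assertion.

Suppose that $m^*$ is not concave. We claim that its $\|\cdot\|_n$-distance from the monotone concave functions has a positive lower limit. If not, there are such functions $g_n$ with $\|g_n-m^*\|_n\to0$ along a subsequence. Let $x$ be an interior continuity point of $m^*$. Small cubes just above and just below $x$ have $P_n$-mass bounded away from zero for large $n$. Monotonicity then forces $g_n(x)\to m^*(x)$, which contradicts Lemma 4.4(a).

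Since $\|\hat m_n-m^*\|_n\to0$ in probability, the claim gives the second assertion. The last assertion follows from Theorem 2.2, because a minimum of two affine functions is continuous. $\square$

### 4.6. Other Auxiliary Results

**Lemma 4.4.** *Let $O$ be open and convex.*

(a) *If concave functions on $O$ converge almost everywhere to a finite limit, then the limit has a concave version. In particular, the concave functions are closed in $\mathcal H$.*

(b) *Let $g\in L^1_{\rm loc}(O)$. Suppose that, for a dense set of $h$, we have $g(x+h)+g(x-h)\le2g(x)$ for almost every $x$ with $x\pm h\in O$. Then $g$ has a concave version.*

*Proof.* By [17, Theorem 10.8], finite concave functions on $O$ that converge to finite limits on a dense set converge locally uniformly to a concave function. This gives (a).

In (b), the mollifications of $g$ are continuous and midpoint concave on the inner parallel sets of $O$, which are convex. So they are concave there. They converge to $g$ almost everywhere, and (a) applies on each such set. $\square$

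**Lemma 4.5.** *Let $\mu$ be uniform on $(0,1)$, and let $g,h\in L^2(\mu)$ with $h$ non-decreasing. Then $\pi_\mu(g+h)-\pi_\mu g$ is non-decreasing.*

*Proof.* Let $\Gamma$ and $H$ be primitives of $g$ and $h$, and let $T$ denote the greatest convex minorant on $[0,1]$. Then $\pi_\mu g=(T\Gamma)'$ (see [9]). Put
$$R=\Gamma-T\Gamma\ge0,\qquad C=T\Gamma+T(R+H).$$
The function $C$ is a convex minorant of $\Gamma+H$ and agrees with it at $0$ and $1$.

Suppose that $C<\Gamma+H$ at a point. Then $T(R+H)<R+H$ there, so $T(R+H)$ is affine nearby. Since $H$ is convex, $T(R+H)\ge H$. So $R>0$ at that point, and $T\Gamma$ is also affine nearby.

Thus $C$ is affine on each component of $\{C<\Gamma+H\}$, which forces $C=T(\Gamma+H)$. Hence $\pi_\mu(g+h)-\pi_\mu g=(T(R+H))'$, and this is non-decreasing. $\square$
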